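# A short proof of isoperimetry for the normal density times a log-concave function

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F(x)=e^{-|x|^2}g(x)$, where $g$ is log-concave. Suppose a convex set $K\subseteq\mathbf R^n$ is divided into measurable parts $K_1,K_2,K_3$, the first two at distance $\sigma$. We give a short, self-contained proof that

$$\int_{K_3}F\;\ge\;\frac{2\sigma}{\sqrt\pi}\,\min\Big\{\int_{K_1}F,\ \int_{K_2}F\Big\}.$$

This is the Isoperimetric Inequality of Kannan and Li without their factor $e^{-\sigma^2}$. The inequality is known in this form too, and our contribution is the proof. It uses no localization, Brunn–Minkowski type inequality, diffusion or optimal transport. The main step is to differentiate a matrix twice along a solution of Newton's equation.

## 1 Introduction

To show that a geometric random walk mixes rapidly, one usually shows that its steady state density has no thin bottleneck. Kannan and Li [11] based their algorithms for sampling the multivariate normal density on such a statement. Their central result (Theorem 2.1 of [11]) is the inequality above with coefficient $2\sigma e^{-\sigma^2}/\sqrt\pi$. The coefficient is independent of the dimension and of $K$.

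There are three standard routes to this result, and each rests on a substantial tool. The one in [11] uses the Localization Lemma of Lovász and Simonovits [13], followed by an analysis of partitions of a segment; see also Bobkov [2]. The second, due to Bakry and Ledoux [1], uses a diffusion semigroup and its gradient estimates. It gives a stronger inequality, which implies the one stated here.

The third route transfers the inequality from the normal density by Caffarelli's theorem [5]. This says that the distribution defined by $F$ on $K$ is a 1-Lipschitz image of the normal distribution on $\mathbf R^n$. Such a map has been obtained from the Monge–Ampère equation [5], from the preservation of log-concavity under heat flow [12], from entropic optimal transport [9], [7], and recently from transport duality and martingale couplings [10].

We retain the idea of transferring the inequality, but ask for much less. The map may use as many normal variables as it likes, and its image need only approximate the desired distribution. A Markov chain supplies such maps directly. Suppose the desired density is proportional to $e^{-2U}$ and the chain is at $x$. Pick a velocity $v$ with density proportional to $e^{-|v|^2}$, solve

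$$\ddot q=-\nabla U(q),\qquad q(0)=x,\quad \dot q(0)=v, \tag{1}$$

and move to $q(h)$, where $h$ is a small step size. This is the **Hamiltonian Monte Carlo** chain [8]. We observe that if $\nabla^2U$ is bounded and at least $(1+\varepsilon)I$, then $q(h)$ is a strict contraction of $x$ and $v$ *jointly*. Hence the state after any number of steps is a 1-Lipschitz function of all the velocities drawn. For these normal variables, the rotation argument of Maurey and Pisier [16] (see also [3]) gives exactly the required constant in a few lines.

Several related ideas have appeared before. Contraction of this chain in $x$ for fixed $v$ is proved in [14], [4] and [6], and our computation is close to the second derivative estimate of Chen and Vempala [6]. Mikulincer and Shenfeld [15] use a larger Gaussian source, namely Wiener space, and build a contraction from it by stochastic calculus. Carrying a functional inequality along the steps of a chain is also familiar; see [18] for the log-Sobolev inequality and the Langevin algorithm. We have not seen the joint contraction used to prove isoperimetry.

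Apart from elementary probability and convexity, we need only textbook facts about ordinary differential equations. These are Gronwall's inequality, and the fact that a smooth Lipschitz vector field has a smooth global flow, which preserves volume if the field has divergence zero (Liouville's theorem).

## 2 Isoperimetric Inequalities

A function $g:\mathbf R^n\to[0,\infty)$ is log-concave if $-\log g$ is convex, with the value $+\infty$ allowed.

**Theorem 2.1** *Let $K\subseteq\mathbf R^n$ be convex, let $g$ be log-concave, and put $F(x)=e^{-|x|^2}g(x)$. Let $K_1,K_2$ be measurable subsets of $K$ at distance at least $\sigma\ge0$, and let $K_3=K\setminus(K_1\cup K_2)$. Then*

$$\int_{K_3}F\;\ge\;\frac{2\sigma}{\sqrt\pi}\,\min\Big\{\int_{K_1}F,\ \int_{K_2}F\Big\}. \tag{2}$$

[The constant $2/\sqrt\pi$ cannot be increased. Take $g=1$, $K=\mathbf R^n$, $K_1=\{x_1\le-\sigma/2\}$ and $K_2=\{x_1\ge\sigma/2\}$, and let $\sigma\to0$.]

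It is convenient to work with functions in place of sets.

**Definition 2.2** *A probability distribution on a Euclidean space is **good** if, for independent samples $X,Y$ from it and every bounded smooth $f$ with bounded gradient,*

$$E|f(X)-f(Y)|\le\frac{\sqrt\pi}{2}\,E|\nabla f(X)|. \tag{3}$$

The theorem reduces to the following proposition, which is proved in Sections 3 and 4.

**Proposition 2.3** *Let $F,K$ be as in Theorem 2.1, with $\int_KF>0$. Then $\int_K F$ is finite, and the distribution $\mu$ on $K$ with density $F/\int_KF$ is good.*

**Proof of Theorem 2.1.** We may assume that the right side of (2) is positive. Take $0<\eta<\sigma/2$ and put $s=\sigma-2\eta$. The function

$$\min\{s,\ \max\{0,\ \mathrm{dist}(x,K_1)-\eta\}\}$$

is 1-Lipschitz. It equals $0$ within distance $\eta$ of $K_1$, and $s$ within distance $\eta$ of $K_2$. Let $f$ be its convolution with a smooth probability density supported in the ball of radius $\eta/2$. Then $|\nabla f|\le1$, $f=0$ near $K_1$, and $f=s$ near $K_2$. So $E|\nabla f(X)|\le\mu(K_3)$ for $X$ drawn from $\mu$. On the other hand, for every real $c$,

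$$E|f(X)-c|\ \ge\ |c|\,\mu(K_1)+|s-c|\,\mu(K_2)\ \ge\ s\min\{\mu(K_1),\mu(K_2)\}.$$

Conditioning on $Y$ in (3), we get $s\min\{\mu(K_1),\mu(K_2)\}\le\frac{\sqrt\pi}{2}\mu(K_3)$. Letting $\eta\to0$ gives (2). ∎

The version for a general normal density (Theorem 2.3 of [11]) follows by scaling, again without the exponential factor.

**Theorem 2.4** *Let $g,K,K_1,K_2,K_3,\sigma$ be as in Theorem 2.1. Put $F(x)=e^{-x^TAx}g(x)$, where $A$ is positive definite with least eigenvalue $\lambda_1$. Then*

$$\int_{K_3}F\;\ge\;\frac{2\sqrt{\lambda_1}\,\sigma}{\sqrt\pi}\,\min\Big\{\int_{K_1}F,\ \int_{K_2}F\Big\}.$$

**Proof.** The function $e^{-x^T(A-\lambda_1I)x}g(x)$ is log-concave. Apply Theorem 2.1 in the variable $y=\sqrt{\lambda_1}\,x$. ∎

## 3 The normal density alone

Let $\gamma_m$ be the distribution on $\mathbf R^m$ with density $\pi^{-m/2}e^{-|z|^2}$. If $Z$ is drawn from $\gamma_m$, then $E|u\cdot Z|=|u|/\sqrt\pi$ for every vector $u$.

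**Lemma 3.1 (Maurey and Pisier [16])** *The distribution $\gamma_m$ is good for every $m$.*

**Proof.** Let $X,Y$ be independent samples from $\gamma_m$, and put

$$X_\theta=X\cos\theta+Y\sin\theta,\qquad Y_\theta=\frac{dX_\theta}{d\theta}=-X\sin\theta+Y\cos\theta .$$

By rotation invariance, $X_\theta,Y_\theta$ are again independent samples from $\gamma_m$. Since $X_0=X$ and $X_{\pi/2}=Y$,

$$E|f(X)-f(Y)|\le\int_0^{\pi/2}E|\nabla f(X_\theta)\cdot Y_\theta|\,d\theta=\frac\pi2\cdot\frac1{\sqrt\pi}\,E|\nabla f(X)|.\qquad∎$$

**Lemma 3.2** *The image of a good distribution under a smooth 1-Lipschitz map $\Psi:\mathbf R^m\to\mathbf R^n$ is good. A weak limit of good distributions is good.*

**Proof.** For the first claim, apply (3) to $f\circ\Psi$ and use $|\nabla(f\circ\Psi)|\le|\nabla f|\circ\Psi$. For the second, note that if $\mu_k\to\mu$ weakly, then $\mu_k\times\mu_k\to\mu\times\mu$ weakly, and both integrands in (3) are bounded and continuous. ∎

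## 4 The normal density with a log-concave factor

In Sections 4.1 and 4.2, $\mu$ has density proportional to $e^{-2U}$ on $\mathbf R^n$. Here $U$ is smooth and, for some constants $\varepsilon>0$ and $L$,

$$(1+\varepsilon)I\preceq\nabla^2U(x)\preceq LI\qquad\text{for all }x. \tag{4}$$

Section 4.3 passes to the general case. [We write $M\preceq N$ when $N-M$ is positive semidefinite. All matrix norms are operator norms.]

### 4.1 Step size and contraction

**Lemma 4.1** *Under (4), there is a smooth map $T:\mathbf R^{2n}\to\mathbf R^n$, with Lipschitz constant $\rho<1$, which carries $\mu\times\gamma_n$ to $\mu$.*

**Proof.** Let $T(x,v)=q(h)$, where $q$ solves (1) and $h$ is chosen below. The map $(x,v)\mapsto(q(h),\dot q(h))$ is the flow of the vector field $(v,-\nabla U(x))$, which is smooth, Lipschitz and of divergence zero. So it preserves volume. It also preserves $2U(q)+|\dot q|^2$, whose time derivative vanishes by (1). Therefore it preserves $\mu\times\gamma_n$, and $T$ carries $\mu\times\gamma_n$ to $\mu$.

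Let $J(t)$ be the $n\times2n$ Jacobian matrix of $q(t)$ with respect to $(x,v)$, and let $H(t)=\nabla^2U(q(t))$. Differentiating (1) gives

$$\ddot J=-HJ,\qquad J(0)=[\,I\ \ 0\,],\qquad \dot J(0)=[\,0\ \ I\,].$$

Since $\|H\|\le L$, Gronwall's inequality bounds $J,\dot J,\ddot J$ on $[0,1]$ in terms of $L$ alone. Thus $J=[\,I\ \ 0\,]+O(t)$ and $\dot J=[\,0\ \ I\,]+O(t)$, uniformly in $(x,v)$.

Now consider $G=JJ^T$. We have $G(0)=I$, $\dot G(0)=0$, and

$$\ddot G=2\dot J\dot J^T-HG-GH=2(I-H)+O(t).$$

By (4), $2(I-H)\preceq-2\varepsilon I$. So there is an $h>0$, depending only on $\varepsilon$ and $L$, such that $\ddot G\preceq-\varepsilon I$ on $[0,h]$. Integrating twice gives $G(h)\preceq(1-\varepsilon h^2/2)I$. Hence at every $(x,v)$,

$$\|J(h)\|^2=\|G(h)\|\le1-\varepsilon h^2/2 .$$

As $J(h)$ is the Jacobian matrix of $T$, this proves the lemma. ∎

### 4.2 Convergence

**Lemma 4.2** *Under (4), $\mu$ is good.*

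**Proof.** For $z=(z_1,\dots,z_k)\in\mathbf R^{kn}$, let $T_k(x,z)$ be the point $x_k$ defined by $x_0=x$ and $x_i=T(x_{i-1},z_i)$. By Lemma 4.1 and induction on $k$, the map $T_k$ carries $\mu\times\gamma_{kn}$ to $\mu$, and

$$|T_k(x,z)-T_k(y,w)|^2\le\rho^{2k}|x-y|^2+|z-w|^2. \tag{5}$$

Draw $(X,Z)$ from $\mu\times\gamma_{kn}$. By (5), the smooth map $T_k(0,\cdot)$ is 1-Lipschitz. So the distribution of $T_k(0,Z)$ is good, by Lemmas 3.1 and 3.2. Again by (5), $T_k(0,Z)$ is within $\rho^k|X|$ of $T_k(X,Z)$, which has distribution $\mu$. These good distributions therefore converge weakly to $\mu$ as $k\to\infty$, and $\mu$ is good. ∎

### 4.3 Smooth penalty functions

It remains to replace $g$ and the constraint $x\in K$ by a smooth penalty. This is a standard approximation.

**Proof of Proposition 2.3.** Let $W=-\log g$ on $K$ and $W=+\infty$ elsewhere. Then $W$ is convex, and the convex set $\{W<\infty\}$ has nonempty interior because $\int_KF>0$. Off the boundary of this set, and hence almost everywhere, $W$ is the supremum of the affine functions below it ([17], Theorems 7.4 and 12.1). Choosing a countable dense family of these, we have $W=\sup_{i\ge1}\ell_i$ almost everywhere. Put

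$$W_k(x)=\frac1k\log\sum_{i=1}^ke^{k\ell_i(x)}+\frac{|x|^2}{k}.$$

The Hessian of the first term is $k$ times the covariance matrix of a probability distribution on the fixed vectors $\nabla\ell_1,\dots,\nabla\ell_k$. So it is positive semidefinite and bounded in $x$. Thus $U=(|x|^2+W_k)/2$ satisfies (4) with $\varepsilon=1/k$. By Lemma 4.2, the distribution $\mu_k$ with density proportional to $e^{-|x|^2-W_k}$ is good.

The first term of $W_k$ lies between $\max_{i\le k}\ell_i$ and $\max_{i\le k}\ell_i+(\log k)/k$. Hence $W_k\to W$ almost everywhere, and $e^{-|x|^2-W_k}$ is bounded by the integrable function $e^{-|x|^2-\ell_1}$. By dominated convergence, $\int_KF$ is finite and $\mu_k\to\mu$ weakly. So $\mu$ is good by Lemma 3.2. ∎

This completes the proofs of Theorems 2.1 and 2.4.

## 5 Open Problems

The argument leaves two questions. First, it uses an unbounded number of normal variables, so it does not produce a single contraction from $\mathbf R^n$ as [5] and [12] do. Can such a map be extracted from Lemma 4.1 by equally elementary means?

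Second, when one of $K_1,K_2$ has very small measure, the inequality of [1] is stronger than (2). Section 4 uses nothing about (3) beyond Lemmas 3.1 and 3.2. It would be interesting to have an argument as short as the rotation in Lemma 3.1 which gives the full Gaussian isoperimetric profile.
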